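\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\clip}{clip}
\title{Fractional Blocks in Consensus-Based Dantzig-Wolfe Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic solution of a Dantzig-Wolfe master problem with $m$ linking constraints assigns a single column to all but at most $m$ of the $N$ blocks. We ask how many blocks are fractional when the master problem is instead solved by consensus ADMM, as proposed by El Tonbari and Ahmed. For blocks with Gaussian costs, the answer is a trace law. After $k$ iterations with penalty $\rho$, the number of blocks with no weight above $1-\delta$ is asymptotic to $(1-2\delta)N\tr H/(\rho k)$, where $H$ is the derivative of mean resource use with respect to the prices. This holds for every fixed penalty and starting price, as $k\to\infty$ with $k\le\sqrt N/\log^2N$. The expected number of fractional blocks remains of order $N/k$ up to $k=N/\log N$. At consensus tolerance $\epsilon_d$, there are $O((N\epsilon_d)^{2/3}+\log N)$ fractional blocks, and the exponent is sharp. Doubling the penalty on a fixed schedule improves $N/k$ to $N/k^2$.
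\end{abstract}

\section{Introduction}
\subsection{Consensus-Based Dantzig-Wolfe Decomposition}
Consider a linear program with $N$ blocks and $m$ linking constraints,
\begin{equation}\tag{$P$}\label{P}
\min\Big\{\sum_{n=1}^N c_n^\top x_n:\ \sum_{n=1}^NA_nx_n=t,\quad x_n\in X_n,\ n=1,\dots,N\Big\},
\end{equation}
where $X_n$ is a polytope with extreme points $x_n^i$, also called columns. Dantzig-Wolfe decomposition (DWD) \cite{DW} substitutes a convex combination $\sum_i\lambda_{ni}x_n^i$ for $x_n$ and optimizes the weights in a master problem.

In the consensus-based algorithm (CDWD) of El Tonbari and Ahmed \cite{EA}, the master problem is never assembled. Each block keeps its own copy $\pi_n$ of the price vector $\pi$ of the linking constraints, and the Alternating Direction Method of Multipliers (ADMM) drives the copies together. The stopping test requires the consensus residual $r_d=(\sum_n|\pi_n-\pi|^2)^{1/2}$ to be at most $\epsilon_d$, and a feasibility residual to be at most $\epsilon_p$. Each block then reads weights $\lambda_{ni}$ from the multipliers of its last ADMM subproblem and returns $\hat x_n=\sum_i\lambda_{ni}x_n^i$. It is proved in \cite{EA} that $\hat x$ is nearly feasible and nearly optimal.

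\subsection{Motivation}
The output of classical DWD has a third useful property. Call a block \emph{fractional} if it puts positive weight on more than one column. A basic solution of the master problem has at most $N+m$ positive weights, so at most $m$ blocks are fractional, however large $N$ is. When the columns are production plans or on/off schedules, almost every agent receives a decision that it can implement, and rounding concerns only the remaining few.

The weights of CDWD come from $N$ separate quadratic programs, and need not form a basic solution. The bounds of \cite{EA} do not say how much of this property survives. How many blocks does CDWD leave fractional, and how many iterations does it take to remove them?

An example suggests an answer. Take $X_n=[0,1]$, $A_n=1$, $t=N/2$ and independent standard normal costs, and start at price zero. In the limit of many blocks, the price stays at zero by symmetry. After $k$ iterations with penalty $\rho$, the point $\hat x_n$ is the projection of $\frac12-\rho kc_n$ onto $[0,1]$. A proportion of about $0.4/(\rho k)$ of the blocks is then fractional, although the price was correct from the start. In general the price moves, and its oscillations can push a block away from an extreme point that it has already reached. The main difficulty is to control this feedback.

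\subsection{Contribution}
We consider blocks drawn from finitely many types, with Gaussian costs and a Slater condition. The polytopes and linking matrices are arbitrary. The types and $m$ are fixed, and $N$ grows.

Our main result, Theorem~\ref{thm:trace}, shows that the example reflects a general law. Let $F_k(\delta)$ count the blocks whose largest weight after $k$ iterations is at most $1-\delta$. Let $H$ be the Jacobian of mean resource use at the price that clears the linking constraints in expectation. For every integrality tolerance $\delta\in(0,\frac12)$,
\[
F_k(\delta)\sim(1-2\delta)\,\frac{N\tr H}{\rho k}\qquad(k\to\infty,\ k\le\sqrt N/\log^2N).
\]
The starting price is forgotten, and the data enter only through $\tr H$.

We also prove bounds that are uniform in $k$. The number $F_k$ of all fractional blocks is $O(N/k+\log N)$ with high probability, and its expectation is $\Omega(N/k)$ once $k$ exceeds a constant (Theorem~\ref{thm:fixed}). With a fixed penalty, matching classical DWD therefore takes a number of iterations at least linear in the number of agents. Theorem~\ref{thm:tol} gives the corresponding bound in terms of $\epsilon_d$. Theorem~\ref{thm:double} shows that doubling the penalty reaches $O(\log N)$ fractional blocks in $O(\sqrt{N/\log N})$ iterations, where a fixed penalty needs order $N/\log N$.

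Theorem~\ref{thm:tol} covers the whole algorithm, with any generated columns and any penalty rule. The results indexed by $k$ concern its ADMM loop on the master problem with all columns present.

\subsection{Prior Work}
The count of $m$ fractional blocks goes back to Manne \cite{Manne} and is a form of the Shapley-Folkman lemma. It underlies the duality gap estimates of Aubin and Ekeland \cite{AE} and their refinements \cite{KCA}. Algorithms usually obtain such a solution by an additional step. Udell and Boyd \cite{UB} minimize a random linear function over the optimal set. Maggiar and Candogan \cite{MC} solve a relaxation, for instance by consensus ADMM, and pass its output to a separate Shapley-Folkman stage. We study the iterate before any such step, and know of no earlier estimate of its number of fractional blocks.

In the worst case, ADMM residuals decay like $k^{-1/2}$ \cite{HY,DY,CSYZZ}. Combined with our Theorem~\ref{thm:tol}, that rate would give only $F_k=O(Nk^{-1/3}+\log N)$. Under nondegeneracy, ADMM identifies the optimal face in finitely many steps \cite{LFP}. For the related restarted primal-dual hybrid gradient method, Xiong \cite{X1,X2} bounds the identification time by condition numbers, and by a polynomial on random linear programs. These results bound the time at which identification is complete. Ours describe its progress, with a matching lower bound and a leading constant.

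Several of our tools are borrowed. Random costs are used to separate competing solutions as in Beier and V\"ocking \cite{BV}. The lower bound relates the dimension of a face to a divergence through Stein's identity, as is done for degrees of freedom in regression \cite{Stein,MW}. Stagewise doubling of an ADMM penalty appears in \cite{XLLY}. The proof of the trace law uses a rescaled energy in the spirit of Weiss \cite{Weiss}, and a slope bound that plays the part of Oleinik's estimate for Burgers' equation \cite{Oleinik}.

Section~\ref{sec:pre} describes the random model, and Section~\ref{sec:admm} derives the ADMM estimates that we need. Section~\ref{sec:bounds} proves the uniform bounds, and Section~\ref{sec:trace} proves the trace law.

\section{Preliminaries}\label{sec:pre}
A \emph{type} is a triple $(X,A,\bar c)$ consisting of a polytope, a matrix with $m$ rows and a cost vector. Fix finitely many types with positive probabilities, and fix $\sigma>0$. The blocks are independent. Each draws a type and has cost $c_n=\bar c_n+\sigma\xi_n$, where $\xi_n$ is standard Gaussian. We take $t=N\bar t$, with $\bar t$ in the interior of the probability-weighted Minkowski sum of the sets $AX$.

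We write $|\cdot|$ for the Euclidean norm and $D$ for the largest diameter of a set $AX$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the model, the starting price and the initial penalty. They do not depend on $N$ or $k$, and $N$ is assumed sufficiently large.

A \emph{response} of block $n$ to a price $\pi$ is a vector $A_nx$, where $x$ minimizes $(c_n-A_n^\top\pi)^\top x$ over $X_n$. For fixed $\pi$ it is almost surely unique, and we denote it by $y_n(\pi)$. Define
\[
\gamma_n(\pi)=\min_{i\ne j}\big|(c_n-A_n^\top\pi)^\top(x_n^i-x_n^j)\big|,
\]
with $\min\emptyset=\infty$. This function is $D$-Lipschitz, and $\Pr(\gamma_n(\pi)\le a)\le Ca$. If $\gamma_n(\pi)>D|\pi-\pi'|$, the block has the same unique minimizer at $\pi$ and $\pi'$.

\begin{lemma}\label{lem:H}
The map $S(\pi)=\E y_n(\pi)$ is smooth. Its Jacobian
\begin{equation}\label{stein}
S'(\pi)=-\sigma^{-1}\E\big[y_n(\pi)(A_n\xi_n)^\top\big]
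\end{equation}
is symmetric positive definite, and $S(\pi)=\bar t$ has a unique solution $\pi^\infty$.
\end{lemma}
\begin{proof}
Changing $\pi$ amounts to translating the Gaussian cost, so differentiating its density gives smoothness and \eqref{stein}. The map $S$ is the gradient of the convex function $\Psi(\pi)=\E\max_{x\in X_n}(A_n^\top\pi-c_n)^\top x$.

Fix $u\ne0$, and condition on the type and on the component of $\xi_n$ orthogonal to $A_n^\top u$. Then $u\cdot y_n(\pi)$ is a nonincreasing function of $u\cdot A_n\xi_n$. It is nonconstant whenever $u\cdot A_nx$ is nonconstant on $X_n$, which holds for some type by the assumption on $\bar t$. The covariance of the two variables is therefore negative, and $u^\top S'(\pi)u>0$. The same assumption makes $\Psi(\pi)-\bar t\cdot\pi$ coercive, and $\pi^\infty$ is its minimizer.
\end{proof}

Throughout, $H=S'(\pi^\infty)$. We treat two \emph{populations} together. The finite population consists of the $N$ blocks, each with mass $1/N$, and for it we set $\ell=(\log N)/N$. The limit population is the probability law of one block, and for it we set $\ell=0$. In both cases $\av{z}$ is the average of a quantity $z_n$ over the population, and $\|z\|^2=\av{|z_n|^2}$.

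\begin{lemma}\label{lem:reg}
Fix $M\ge|\pi^\infty|+1$. With constants also depending on $M$, the following hold for the limit population, and with probability at least $1-N^{-2}$ for the finite one.
\begin{enumerate}[(i)]
\item For all $|\pi|\le M$ and $a\ge0$, the blocks with $\gamma_n(\pi)\le a$ have mass at most $C(a+\ell)$.
\item For all $|\pi|,|\pi'|\le M$ and all responses $y_n,y_n'$ to these prices,
\[
(\pi-\pi')\cdot\av{y-y'}\ge|\pi-\pi'|\,(c|\pi-\pi'|-C\ell).
\]
\item There are a price $\pi^*$ with $|\pi^*-\pi^\infty|\le C\sqrt\ell\le1$ and responses $y_n^*$ to it with $\av{y^*}=\bar t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the limit population, use Lemma~\ref{lem:H} and the bound on $\gamma_n$. For the finite population, take a $1/N$-net of the ball of radius $M$, of size $O(N^m)$. Chernoff's inequality and a union bound give (i) at all net points and all $a\in\{1/N,2/N,\dots,1\}$. Lipschitz continuity extends it to all $\pi$ and $a$.

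For distinct net points let $u=(\pi-\pi')/|\pi-\pi'|$. The variables $u\cdot(y_n(\pi)-y_n(\pi'))$ are independent, lie in $[0,D]$, and have mean at least $2c|\pi-\pi'|$. Chernoff's lower tail bound gives $u\cdot\av{y-y'}\ge c|\pi-\pi'|-C\ell$ for all such pairs. For general prices with $|\pi-\pi'|\le\ell$, (ii) follows from monotonicity of responses. Otherwise, move both prices to the net. By (i), this changes $\av{y-y'}$ by $O(\ell)$, and this average has size $O(|\pi-\pi'|)$. The direction $u$ changes by $O(1/(N|\pi-\pi'|))$, so (ii) follows.

Hoeffding's inequality gives $|\av{y(\pi^\infty)}-\bar t|\le C\sqrt\ell$. By (ii), $(\pi-\pi^\infty)\cdot(\bar t-\av y)<0$ for all responses $y$ to prices $\pi$ on a sphere of radius $O(\sqrt\ell)$ about $\pi^\infty$. The vectors $N(\bar t-\av y)$ are the supergradients of the Lagrangian dual of \eqref{P}. The dual thus has a maximizer inside the sphere, which proves (iii).
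\end{proof}

We call a population \emph{regular} if (i)--(iii) hold. Finally, let
\[
f_n(y)=\min\{c_n^\top x:x\in X_n,\ A_nx=y\},\qquad
g_n(y)=f_n(y)-f_n(y_n^*)-\pi^*\cdot(y-y_n^*)\ge0 .
\]
A vector $y$ is a response to $\pi$ exactly when $\pi\in\partial f_n(y)$. Almost surely, the minimizer defining $f_n(y)$ is unique for every $y\in A_nX_n$. To see this, for each face of $X_n$ on which $A_n$ is not injective, fix a nonzero direction $d$ of the face with $A_nd=0$. That face can be optimal at some price only if $c_n^\top d=0$, an event of probability zero.

\section{ADMM Overview}\label{sec:admm}
\subsection{The Consensus Iteration}
At iteration $k\ge1$ of the method of \cite{EA}, with penalty $\rho=\rho_k$, block $n$ solves
\[
\max_{\pi_n,u_n}\Big\{(\bar t-\alpha_n^{k-1})\cdot\pi_n+u_n-\frac\rho2|\pi_n-\pi^{k-1}|^2:\ (A_nx_n^i)\cdot\pi_n+u_n\le c_n^\top x_n^i\ \ \forall i\Big\}.
\]
The multipliers are its weights $\lambda^k_{ni}$. They sum to one and are supported on columns that are optimal at $\pi_n^k$. Starting from a fixed $\pi^0$ and $\alpha_n^0=0$, the remaining updates are $\pi^k=\av{\pi_n^k}$ and $\alpha_n^k=\alpha_n^{k-1}-\rho(\pi^k-\pi_n^k)$.

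Put $y_n^k=A_n\hat x_n^k$, $w_n^k=\bar t-\alpha_n^k$ and $s^k=\av{y^k}-\bar t$. Then $\av{w^k}=\bar t$, and the optimality conditions give
\begin{gather}
y_n^k+\rho\pi_n^k=w_n^{k-1}+\rho\pi^{k-1},\qquad \pi_n^k\in\partial f_n(y_n^k),\label{it1}\\
\pi^k=\pi^{k-1}-s^k/\rho,\qquad w_n^k=y_n^k-s^k=w_n^{k-1}-\rho(\pi_n^k-\pi^k).\label{it2}
\end{gather}
These equations define the iteration on either population. In terms of $z_n=w_n+\rho\pi$, one iteration is the map
\begin{equation}\label{T}
T(z)=y-2\av y+\av z+\bar t,\qquad y_n=\prox_{\rho f_n}(z_n).
\end{equation}
Let $\Delta$ denote the difference between two runs. Expanding the square of \eqref{it1} and separating averages gives
\begin{equation}\label{firm}
\|\Delta z^{k-1}\|^2=\|\Delta z^k\|^2+|\Delta s^k|^2+\rho^2\|\Delta\pi_n^k-\Delta\pi^k\|^2+2\rho\av{\Delta y_n^k\cdot\Delta\pi_n^k}.
\end{equation}
The last term is nonnegative. We recover the classical fact that $T$ is nonexpansive (see, e.g., \cite{DY}).

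\subsection{Residuals and Convergence}
On a regular population, define
\begin{gather*}
p^k=\pi^k-\pi^*,\qquad r_k=\|\pi_n^k-\pi^k\|,\qquad e_k=r_k^2+|s^k|^2/\rho_k^2,\\
G_k=\av{g_n(y_n^k)},\qquad U_k^\pm=G_k\pm p^k\cdot s^k,\qquad E_k(\rho)=\|w^k-y^*\|^2+\rho^2|p^k|^2 .
\end{gather*}
The consensus and feasibility residuals of \cite{EA} are $r_d=\sqrt N\,r_k$ and $|s^k|$.

\begin{lemma}\label{lem:id}
With $\rho=\rho_k$, we have
\begin{align}
E_{k-1}(\rho)-E_k(\rho)&\ge\rho^2e_k+2\rho G_k,\label{fejer}\\
\rho^2(e_{k-1}-e_k)&\ge|s^k-s^{k-1}|^2\qquad\text{if }\rho_{k-1}=\rho_k,\label{mono}\\
\rho e_k&\le U_{k-1}^+-U_k^++(p^k+p^{k-1})\cdot(s^k-s^{k-1}),\label{vplus}\\
\rho e_k&\le U_{k-1}^--U_k^-+s^k\cdot(s^k+s^{k-1})/\rho,\label{vminus}
\end{align}
where $k\ge2$ in the last three inequalities.
\end{lemma}
\begin{proof}
For \eqref{fejer}, apply \eqref{firm} with the stationary run $(y^*,\pi^*)$ and use $g_n(y_n^k)\le(\pi_n^k-\pi^*)\cdot(y_n^k-y_n^*)$. For \eqref{mono}, compare the run with its shift by one iteration, noting that $\|z^k-z^{k-1}\|^2=\rho^2e_k$. Convexity and \eqref{it2} give
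\[
G_k-G_{k-1}\le\av{(\pi_n^k-\pi^*)\cdot(y_n^k-y_n^{k-1})}=p^k\cdot(s^k-s^{k-1})-\rho r_k^2 .
\]
Both \eqref{vplus} and \eqref{vminus} are rearrangements of this inequality, using $p^{k-1}-p^k=s^k/\rho$.
\end{proof}

For nondecreasing penalties, \eqref{fejer} gives $|p^k|^2\le E_0(\rho_1)/\rho_1^2$. We can therefore choose $M$ in advance so that $|\pi^k|\le M$ for all $k$, and we do so.

\begin{lemma}\label{lem:eb}
Let $h_k=r_k^{2/3}+|s^k|+\ell$. On a regular population, $|p^k|\le Ch_k$ and $G_k\le Ch_k^2$. The blocks that are fractional or have $y_n^k\ne y_n^*$ have mass at most $Ch_k$.
\end{lemma}
\begin{proof}
Let $a=r_k^{2/3}$. By Markov's inequality and Lemma~\ref{lem:reg}(i), all blocks outside a set of mass $Ch_k$ satisfy $|\pi_n^k-\pi^k|\le a$ and $\gamma_n(\pi^k)>Da$. For these blocks, $\hat x_n^k$ is the unique minimizer at $\pi^k$. Some responses to $\pi^k$ thus have average within $Ch_k$ of $\bar t$, and Lemma~\ref{lem:reg}(ii) gives $|p^k|\le Ch_k$. If we also remove the blocks with $\gamma_n(\pi^k)\le D|p^k|$, the rest have $y_n^k=y_n^*$. The removed mass is $\phi\le Ch_k$, and
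\[
G_k\le\av{(\pi_n^k-\pi^*)\cdot(y_n^k-y_n^*)}\le D\big(r_k\sqrt\phi+|p^k|\phi\big)\le Ch_k^2.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rate}
On a regular population with a fixed penalty, $e_k\le C(1/k+\ell)^3$ and $h_k\le C(1/k+\ell)$ for all $k\ge1$.
\end{proposition}
\begin{proof}
By \eqref{fejer} and \eqref{mono}, the sequence $e_k$ is nonincreasing and bounded by a constant. Hence $h_j\le C(e_k^{1/3}+\ell)$ for $j\ge k$. Suppose that $e_k\le\eta^3$ with $\eta\ge\ell$. Lemma~\ref{lem:eb} gives $|p^j|\le C\eta$ and $|U_j^+|\le C\eta^2$ for $j\ge k$, and \eqref{mono} gives $\sum_{j>k}|s^j-s^{j-1}|^2\le\rho^2\eta^3$. Sum \eqref{vplus} over the next $L$ iterations and apply the Cauchy-Schwarz inequality:
\[
Le_{k+L}\le C\eta^2+C\eta\sqrt{L\eta^3}.
\]
For a sufficiently large constant $C'$ and $L=\lceil C'/\eta\rceil$, this yields $e_{k+L}\le(\eta/2)^3$. Start from a constant $\eta$ and repeat as long as $\eta\ge\ell$. The first $i$ halvings take $O(2^i)$ iterations, which proves the claim.
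\end{proof}

\section{Bounds on the Number of Fractional Blocks}\label{sec:bounds}
\subsection{Stopping Tolerance}
The first bound uses only the stopping test.

\begin{theorem}[Fractional Blocks at Termination]\label{thm:tol}
Fix $M$. With probability at least $1-N^{-2}$, every iterate of CDWD with $|\pi|\le M$ and $r_d\le\epsilon_d$ has at most
\[
C\big((N\epsilon_d)^{2/3}+\log N\big)
\]
fractional blocks. This holds simultaneously for all $\epsilon_d>0$, all sets of generated columns and all penalty rules.
\end{theorem}
\begin{proof}
By complementary slackness, two columns with positive weight have equal reduced cost at $\pi_n$. A fractional block therefore has $\gamma_n(\pi_n)=0$, and so $\gamma_n(\pi)\le D|\pi_n-\pi|$. At most $\epsilon_d^2/a^2$ blocks have $|\pi_n-\pi|>a$. By Lemma~\ref{lem:reg}(i), at most $C(Na+\log N)$ of the others are fractional. Take $a=(\epsilon_d^2/N)^{1/3}$.
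\end{proof}

\subsection{Fixed Penalty}
Let $\Phi_k$ be the dimension of the smallest face of $X_1\times\dots\times X_N$ that contains $\hat x^k$. Then $F_k\le\Phi_k\le CF_k$. For an extreme point of the feasible region of \eqref{P}, the corresponding dimension is at most $m$.

The lower bound rests on a simple conflict. A good solution must be sensitive to the costs, but only fractional blocks can react to a small change in them, and $k$ iterations limit the size of the reaction.

\begin{proposition}\label{prop:lower}
For every deterministic nondecreasing sequence of penalties and every $k\ge1$,
\[
\E\Phi_k\ge\frac N{k\rho_k}\Big(\tr H-C\big(\E\|y^k-y(\pi^\infty)\|^2\big)^{1/2}\Big).
\]
\end{proposition}
\begin{proof}
For $\zeta=(\zeta_1,\dots,\zeta_N)\in\mathbb R^{mN}$, let $Y(\zeta)$ be the value of $y^k$ when each cost is changed to $c_n-A_n^\top\zeta_n$. This change replaces $\prox_{\rho f_n}(z_n)$ by $\prox_{\rho f_n}(z_n+\rho\zeta_n)$. In the variables $(w,\pi+\av\zeta)$, a perturbed iteration consists of adding $\rho(\zeta-\av\zeta)$ to $w$ and then performing an unperturbed iteration.

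Measure differences of states by $(\|\Delta w\|^2/\rho^2+|\Delta\pi|^2)^{1/2}=\|\Delta z\|/\rho$. The first inputs of the perturbed and unperturbed runs differ by $\|\zeta\|$, and each later addition contributes at most $\|\zeta\|$. Neither an iteration nor an increase of $\rho$ enlarges the difference. Since proximal maps are nonexpansive, and since this argument applies to all costs, $Y$ is $k\rho_k$-Lipschitz.

Partition the values of $\zeta$ according to the smallest face containing $\hat x^k$. On each part, $Y$ takes values in an affine space of dimension at most $\Phi_k$. At almost every point of that part, its Jacobian $J$ exists and has rank at most $\Phi_k$, so
\[
\tr J\le k\rho_k\Phi_k .
\]
Translations preserve Gaussian null sets. By Fubini's theorem, the inequality therefore holds at $\zeta=0$ for almost all costs. Now differentiate $\E Y(\zeta)$ at zero, once under the expectation and once through the Gaussian density:
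\[
\E\tr J=-\sigma^{-1}\sum_{n=1}^N\E[y_n^k\cdot A_n\xi_n].
\]
By \eqref{stein}, the right side becomes $N\tr H$ if $y_n^k$ is replaced by $y_n(\pi^\infty)$. The Cauchy-Schwarz inequality bounds the difference.
\end{proof}

\begin{theorem}[Fixed Penalty]\label{thm:fixed}
Fix $\rho>0$. With probability at least $1-N^{-2}$,
\[
F_k\le C(N/k+\log N)\qquad\text{for all }k\ge1.
\]
Moreover, for all $k\ge1$,
\[
C\,\E F_k\ge\E\Phi_k\ge\frac N{\rho k}\big(\tr H-Ck^{-1/2}-C\ell^{1/4}\big).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:eb} and Proposition~\ref{prop:rate}. On a regular population, Lemma~\ref{lem:reg}(i) and (iii) show that the blocks with $y_n^*\ne y_n(\pi^\infty)$ have mass $O(\sqrt\ell)$. Thus $\E\|y^k-y(\pi^\infty)\|^2\le C(1/k+\sqrt\ell)+D^2N^{-2}$, and Proposition~\ref{prop:lower} applies.
\end{proof}

For $C\le k\le N/\log N$, the two bounds imply that $F_k\ge cN/k$ with probability bounded away from zero. In the same range, Proposition~\ref{prop:rate} gives $(Nr_d)^{2/3}=Nr_k^{2/3}\le CN/k$. The term $(N\epsilon_d)^{2/3}$ of Theorem~\ref{thm:tol} is therefore attained, up to a constant, by actual iterates in every model of Section~\ref{sec:pre}.

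\subsection{Increasing Penalty}
Proposition~\ref{prop:lower} leaves room for improvement if the penalty grows. Consider the schedule that performs a stage of $\Lambda\rho$ iterations with penalty $\rho$, for $\rho=1,2,4,\dots$, where $\Lambda$ is a fixed integer. The variables $\pi$ and $\alpha_n$ are carried over between stages. The stage with penalty $\rho$ ends at an iteration $k<2\Lambda\rho$.

\begin{theorem}[Doubling Penalty]\label{thm:double}
Let $\Lambda$ be a sufficiently large constant. With probability at least $1-N^{-2}$, at the end of every stage with $\rho^2\le N/(\Lambda\log N)$, the number $F_k$, the violation $|\sum_nA_n\hat x_n^k-t|$ and the absolute error in the objective of \eqref{P} are all $O(N/\rho^2)=O(N/k^2)$. In particular, all three are $O(\log N)$ after $O(\sqrt{N/\log N})$ iterations.
\end{theorem}
\begin{proof}
Assume that the population is regular. In this proof, $C$ does not depend on $\Lambda$. We show by induction that $h\le\rho^{-2}$ at the end of each stage under consideration. Since $h\le e^{1/3}+\rho e^{1/2}+\ell$ and $\ell\le\rho^{-2}/\Lambda$, it suffices to show that the stage ends with
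\begin{equation}\label{stage}
e\le C\rho^{-6}/\Lambda .
\end{equation}
For $\rho=1$, this follows from \eqref{fejer} and \eqref{mono}.

Let a later stage consist of iterations $k+1,\dots,k+L$, where $L=\Lambda\rho$. By induction $h_k\le4\rho^{-2}$. Lemma~\ref{lem:eb} and $\|w^k-y^*\|\le\|y^k-y^*\|$ give $E_k(\rho)\le C\rho^{-2}$ and $U_k^-\le C\rho^{-4}$. By \eqref{fejer}, we have $|p^j|\le C\rho^{-2}$ throughout the stage, and $\sum_{j=k+1}^{k+L}G_j\le C\rho^{-3}$.

A block with $\gamma_n(\pi^*)>a$ puts weight at most $g_n(y_n^j)/a$ outside its optimal column. Hence $|s^j|\le C(a+\ell)+DG_j/a$ for all $a>0$, and so $|s^j|\le C(\sqrt{G_j}+\ell)$. It follows that
\[
\frac1\rho\sum_{j=k}^{k+L}|s^j|^2\le C\rho^{-4},\qquad
-U_{k+L}^-\le C\rho^{-2}\big(\sqrt{G_{k+L}}+\ell\big)-G_{k+L}\le C\rho^{-4}.
\]
Sum \eqref{vminus} over the stage and use \eqref{mono}. This gives $\rho Le_{k+L}\le C\rho^{-4}$, which is \eqref{stage}. The conclusions now follow from Lemma~\ref{lem:eb}, because the objective error at iteration $j$ equals $N(G_j+\pi^*\cdot s^j)$.
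\end{proof}

\section{The Trace Law}\label{sec:trace}
We return to a fixed penalty $\rho$. Until Theorem~\ref{thm:trace}, we work with the limit population, so $\pi^*=\pi^\infty$. Set $y_n^0=\bar t$, $s^0=0$ and $q^k=p^k-s^k/\rho$. Equations \eqref{it1} and \eqref{it2} become
\begin{equation}\label{ind}
y_n^{k+1}=\prox_{\rho g_n}(y_n^k+\rho q^k),\qquad
\pi_n^{k+1}-\pi^*=q^k-\frac{y_n^{k+1}-y_n^k}\rho\in\partial g_n(y_n^{k+1}).
\end{equation}
The sequence $q^k$ is deterministic, and \eqref{ind} defines a trajectory for every type and every cost vector. Lemma~\ref{lem:eb} and Proposition~\ref{prop:rate} give
\begin{equation}\label{apriori}
|q^k|\le C/k,\qquad |s^k|+|q^k-q^{k-1}|\le Ck^{-3/2},\qquad G_k\le Ck^{-2}.
\end{equation}
These estimates still allow the price errors between iterations $k/2$ and $k$ to add up to a constant, which could change the weights by a constant. We will show that they cancel.

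\subsection{Reduction to Two Columns}
For a block, let $0=\beta_1\le\beta_2\le\beta_3$ be the three smallest reduced costs of its columns at $\pi^*$, with $\infty$ for a missing column. Three extreme points of a polytope are never collinear, so two cost differences among them have a bounded joint density. A union bound gives
\begin{equation}\label{triple}
\Pr(\beta_2\le a,\ \beta_3\le b)\le Cab .
\end{equation}

\begin{lemma}\label{lem:block}
There is a constant $B\ge D^2/\rho$ such that, for all large $k$ and every block,
\[
g_n(y_n^k)\le C/k,\qquad|\pi_n^k-\pi^*|\le Ck^{-5/6},
\]
and $\hat x_n^k$ is the optimal column at $\pi^*$ whenever $\beta_2\ge B/k$.
\end{lemma}
\begin{proof}
Drop the index $n$, and put $d_j=|y^j-y^*|\le D$ and $\mu_j=|y^j-y^{j-1}|$ for $j\ge1$. Convexity, nonexpansiveness and \eqref{ind} give
\begin{gather}
g(y^{j+1})\le d_{j+1}\big(|q^j|+(d_j-d_{j+1})/\rho\big),\label{b1}\\
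g(y^{j+1})-g(y^j)\le\frac\rho2|q^j|^2-\frac{\mu_{j+1}^2}{2\rho},\qquad \mu_{j+1}\le\mu_j+\rho|q^j-q^{j-1}|.\label{b2}
\end{gather}
Since $2d_{j+1}(d_j-d_{j+1})\le d_j^2-d_{j+1}^2$, summing \eqref{b1} shows that $g(y^j)\le C/k$ for some $j\in[k/4,k/2]$. The first inequality in \eqref{b2} then gives $g(y^k)\le C/k$ and $\sum_{k/2<j\le k}\mu_j^2\le C/k$. One of the last $\lceil k^{2/3}\rceil$ indices thus has $\mu_j\le Ck^{-5/6}$. By the second inequality in \eqref{b2} and by \eqref{apriori}, also $\mu_k\le Ck^{-5/6}$. The bound on $\pi_n^k$ follows from \eqref{ind}.

Finally, $g(y^{j+1})\ge\beta_2d_{j+1}/D$. If $\beta_2\ge B/k$, then \eqref{b1} gives
\[
d_{j+1}\le\max\{0,\ d_j-\rho(B/D-C)/k\},\qquad k/2\le j<k.
\]
For large $B$ this forces $d_k=0$. Then $g(y^k)=0$, so all weight is on the optimal column.
\end{proof}

We now introduce coordinates for the blocks that have not settled. Give each pair of columns of each type a fixed order $x^-,x^+$, and write $v=A(x^+-x^-)$. A \emph{tie} $\omega$ consists of a type, a pair with $v\ne0$, and a cost $c^\circ$ for which exactly these two columns are optimal at $\pi^*$. Let $(\omega,\tau)$ denote the block with cost
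\[
c^\circ+\tau A^\top v/|v|^2 .
\]
Its reduced cost at $x^+$ exceeds that at $x^-$ by $\tau$. For each type and pair, $c^\circ$ lies in a hyperplane, and $(c^\circ,\tau)$ are affine coordinates on the space of costs. Let $\nu$ be the finite measure on ties obtained by evaluating the density of the block's law, in these coordinates, at $\tau=0$.

Let $\Omega_k$ be the set of ties with $\beta_3>k^{-3/4}$, and put $\mathcal S_k=\Omega_k\times[-B/k,B/k]$. For large $k$ we have the following facts.
\begin{enumerate}[(a)]
\item The ties outside $\Omega_k$ have $\nu$-measure $O(k^{-3/4})$, for the same reason as in \eqref{triple}.
\item On $\mathcal S_k$, the two cheapest columns are $x^\pm$ and $\beta_3\ge\frac12k^{-3/4}$. Distinct points of $\mathcal S_k$ are therefore distinct blocks. By Lemma~\ref{lem:block}, these blocks use only $x^\pm$ at all iterations $j\ge k$.
\item On $\mathcal S_k$, the law of a block differs from $d\tau\,d\nu$ by $O(k^{-2})$ in total variation. Indeed, the $\tau$-derivative of the Gaussian density has bounded $L^1$ norm in $c^\circ$.
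\item Outside $\mathcal S_k$ and a set of mass $O(k^{-7/4})$, every block uses only its optimal column at all iterations $j\ge k$.
\end{enumerate}
To check (d), Lemma~\ref{lem:block} and \eqref{triple} allow us to assume that $0<\beta_2<B/k$ and $\beta_3>2k^{-3/4}$. Such a block lies in $\mathcal S_k$ unless its two cheapest columns have $v=0$. In that case it can use only these two columns, and the cheaper one is preferred at every price.

On $\mathcal S_k$, let $\theta^j(\tau)$ be the weight of $x^+$ at iteration $j\ge k$. Put $\theta^*(\tau)=\mathbf 1\{\tau<0\}$ and $\kappa=\rho/|v|^2$, and let $\clip$ denote projection onto $[0,1]$. There are finitely many values of $\kappa$. We have
\begin{equation}\label{clip}
\theta^{j+1}=\clip\big(\theta^j+\kappa(v\cdot q^j-\tau)\big),\qquad|\theta^j(\tau)-\theta^j(\tau')|\le\kappa j|\tau-\tau'|.
\end{equation}
The first relation is \eqref{ind} on a segment. For the second, changing $\tau$ to $\tau'$ has the same effect in \eqref{ind} as translating every $q^i$ by a vector of length $|\tau-\tau'|/|v|$. After $j$ nonexpansive steps from $y^0=\bar t$, this changes $y^j$ by at most $\rho j|\tau-\tau'|/|v|$. Lemma~\ref{lem:block} also gives $\theta^k(-B/k)=1$ and $\theta^k(B/k)=0$.

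By (c), (d) and Lemma~\ref{lem:block}, for $j\ge k$,
\begin{equation}\label{wall}
G_j=\int_{\mathcal S_k}\tau(\theta^j-\theta^*)\,d\tau\,d\nu+O(k^{-11/4}),\qquad
s^j=\int_{\mathcal S_k}v(\theta^j-\theta^*)\,d\tau\,d\nu+O(k^{-7/4}).
\end{equation}
The same decomposition applies to $y(\pi^*+u/k)-y(\pi^*)$ for $|u|<B/D$. On $\mathcal S_k$, this difference equals $v(\mathbf 1\{\tau<v\cdot u/k\}-\theta^*)$ almost everywhere, and its integral over $\tau$ is $vv^\top u/k$. Multiplying by $k$ and taking the limit gives
\begin{equation}\label{Hwall}
H=\int vv^\top d\nu .
\end{equation}

\subsection{Cancellation of the Price Errors}
The next lemma shows that the rescaled gap $W_k=k^2G_k$ is almost nonincreasing, and that it falls whenever the price errors fail to cancel. The exact Lipschitz constant in \eqref{clip} is essential: it produces just enough decrease in $G_k$ to offset the growth of $k^2$.

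\begin{lemma}\label{lem:W}
Let $k$ be large, let $L$ be an integer in $[\frac12k^{3/4},2k^{3/4}]$, and put $\bar q=\frac1L\sum_{j=k}^{k+L-1}q^j$. Then
\begin{equation}\label{weiss}
\frac1L\sum_{j=k+1}^{k+L}W_j\le W_k-\frac{kL}2\,\bar q^\top H\bar q+Ck^{-1/2},
\end{equation}
and $|W_j-W_k|\le Ck^{-1/4}$ for $k\le j\le k+L$.
\end{lemma}
\begin{proof}
We first bound the movement of the blocks from below. Fix a tie in $\Omega_k$ and put $a=v\cdot\bar q=O(1/k)$. Integrals over $\tau$ are taken on $[-B/k,B/k]$. Each increment in \eqref{clip} is $O(1/k)$. For a suitable $\epsilon=Ck^{-1/4}$, no clipping thus occurs during these $L$ iterations on the set $I=\{\tau:\epsilon<\theta^k(\tau)<1-\epsilon\}$. On this set,
\[
|y^{k+L}-y^k|^2=\rho\kappa L^2(\tau-a)^2 .
\]
Let $\chi=\clip((\theta^k-\epsilon)/(1-2\epsilon))$. Then $|\chi-\theta^k|\le\epsilon$, and $\chi=\theta^*$ at both endpoints. By \eqref{clip}, $-(1-2\epsilon)\chi'\le\kappa k\mathbf 1_I$ almost everywhere. Integration by parts gives
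\[
\int(\tau-a)^2(-\chi')\,d\tau=a^2+2\int(\tau-a)(\chi-\theta^*)\,d\tau,
\]
a quantity of size $O(k^{-2})$. Consequently,
\[
\int|y^{k+L}-y^k|^2d\tau\ge\frac{\rho L^2}k\Big(a^2+2\int(\tau-a)(\theta^k-\theta^*)\,d\tau-Ck^{-9/4}\Big).
\]
Integrate over $\Omega_k$. The integrand on the left is $O(L^2/k^2)$, so by (c), passing to the law of a block costs $O(L^2k^{-4})$. On the right use (a), \eqref{wall}, \eqref{Hwall} and $\bar q\cdot s^k=O(k^{-5/2})$. We obtain
\begin{equation}\label{move}
\|y^{k+L}-y^k\|^2\ge\frac{\rho L^2}k\big(\bar q^\top H\bar q+2G_k-Ck^{-9/4}\big).
\end{equation}

Next we show that this movement lowers the gap. For every block and $j>k$, convexity and \eqref{ind} give
\[
g(y^j)-g(y^k)\le q^{j-1}\cdot(y^j-y^k)-\frac1{2\rho}\big(|y^j-y^k|^2-|y^{j-1}-y^k|^2\big).
\]
The population average of the first term on the right is $q^{j-1}\cdot(s^j-s^k)=O(k^{-5/2})$. Sum over $j$ and insert \eqref{move}:
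\begin{equation}\label{Gavg}
\frac1L\sum_{j=k+1}^{k+L}G_j\le\Big(1-\frac Lk\Big)G_k-\frac L{2k}\bar q^\top H\bar q+Ck^{-5/2}.
\end{equation}

Finally, $|\theta^j-\theta^k|\le Ck^{-1/4}$ for $k\le j\le k+L$, so \eqref{wall} gives $|G_j-G_k|\le Ck^{-9/4}$. Together with $G_k=O(k^{-2})$, this proves the bound on $|W_j-W_k|$ and shows that
\[
\frac1L\sum_{j=k+1}^{k+L}(j^2-k^2)G_j=kLG_k+O(k^{-1/2}).
\]
Adding this identity to $k^2$ times \eqref{Gavg} gives \eqref{weiss}.
\end{proof}

\begin{proposition}\label{prop:cancel}
For every $\eta\in(0,1)$,
\[
\max_{\eta k\le i\le j\le k}|q^i+\dots+q^j|\longrightarrow0\qquad(k\to\infty).
\]
\end{proposition}
\begin{proof}
We first show that $W_k$ converges. Take $L=\lceil k^{3/4}\rceil$. The average of $j^{-1/4}$ over $k<j\le k+L$ is at most $k^{-1/4}-ck^{-1/2}$. Put $V_j=W_j+C'j^{-1/4}$ with a large constant $C'$. By \eqref{weiss}, every large $k$ has a successor $j\in(k,k+L]$ with $V_j\le V_k$. Following successors gives a subsequence along which $V$ is nonincreasing and nonnegative, so $W$ converges along it. The last assertion of Lemma~\ref{lem:W} extends convergence to the whole sequence.

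Now let $K$ be large and use the same $L=\lceil K^{3/4}\rceil$ for every $k\in[K,2K]$, writing $\bar q_k$ for the corresponding average. Sum \eqref{weiss} over these $k$. For each $i\le L$, the sum $\sum_{k=K}^{2K}(W_k-W_{k+i})$ reduces to $i$ differences of values of $W$ at indices at least $K$. It is therefore $o(L)$, uniformly in $i$. The error terms add up to $O(K^{1/2})=o(L)$. As $H$ is positive definite,
\[
K\sum_{k=K}^{2K}|\bar q_k|^2\to0,\qquad\text{and hence}\qquad\sum_{k=K}^{2K}|\bar q_k|\to0 .
\]
Over any subinterval of $[K,2K]$, the sums of $\bar q_k$ and of $q^k$ differ by $O(L/K)$, by \eqref{apriori}. A bounded number of intervals $[K,2K]$ covers $[\eta k,k]$, which completes the proof.
\end{proof}

\subsection{Asymptotics}
Call a block \emph{$\delta$-fractional} if none of its weights exceeds $1-\delta$. If the weights are not unique, any measurable choice may be used.

\begin{proposition}\label{prop:limit}
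Let $0<\delta<\frac12$. In the limit population, the mass $\phi_k(\delta)$ of $\delta$-fractional blocks satisfies $\rho k\,\phi_k(\delta)\to(1-2\delta)\tr H$.
\end{proposition}
\begin{proof}
Fix a small $\eta>0$ and put $k_0=\lceil\eta k\rceil$. Consider a tie in $\Omega_{k_0}$ and $|\tau|\le B/k$, so that \eqref{clip} holds from iteration $k_0$ on. By Proposition~\ref{prop:cancel}, every sum of consecutive terms $\kappa v\cdot q^j$ with $k_0\le j\le k$ has absolute value at most some $\epsilon_k\to0$. We claim that
\begin{equation}\label{profile}
\big|\theta^k-\clip\big(\theta^{k_0}-\kappa\tau(k-k_0)\big)\big|\le\epsilon_k .
\end{equation}
By symmetry, assume that $\tau\ge0$. Let $i$ be the last index in $[k_0,k]$ with $\theta^i=0$, or $i=k_0$ if there is none. There is no clipping at zero after $i$, so $\theta^k\le\theta^i-\kappa\tau(k-i)+\epsilon_k$. This gives the upper bound in \eqref{profile}. Next let $i$ be the last index with $\theta^i=1$, or $i=k_0$ if there is none. Then $\theta^i\ge\theta^{k_0}$ and $\theta^k\ge\theta^i-\kappa\tau(k-i)-\epsilon_k$. With $\theta^k\ge0$, this gives the lower bound.

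The Lipschitz bound in \eqref{clip} gives $\theta^{k_0}(\tau)=\theta^{k_0}(0)+O(\eta)$. Thus, uniformly over these blocks,
\[
\theta^k(\tau)=\clip\big(\theta^{k_0}(0)-\kappa k\tau\big)+O(\eta)+o(1).
\]
Recall that $\kappa B\ge1$. Whatever the value of $\theta^{k_0}(0)\in[0,1]$, the set of $\tau$ with $\delta\le\theta^k(\tau)\le1-\delta$ has length
\[
\big(1-2\delta+O(\eta)+o(1)\big)\frac{|v|^2}{\rho k}.
\]
Integrate over the ties. By (a), (c) and (d), the other blocks and the change of measure contribute $o(1/k)$. By \eqref{Hwall}, $\int|v|^2d\nu=\tr H$. Let $k\to\infty$ and then $\eta\to0$.
\end{proof}

It remains to return to $N$ blocks.

\begin{theorem}[Trace Law]\label{thm:trace}
Fix $\rho>0$, a starting price $\pi^0$ and $\delta\in(0,\frac12)$. Suppose that $N\to\infty$ and $k=k(N)\to\infty$ with $k\le\sqrt N/\log^2N$. Then
\[
\frac{\rho k}N\,F_k(\delta)\longrightarrow(1-2\delta)\tr H\qquad\text{in probability.}
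\]
\end{theorem}
\begin{proof}
Let $\tilde y_n^j$ and $\tilde z_n^j$ be the iterates of the limit population evaluated at the $N$ sampled blocks, and let $\tilde\pi^j$ be its prices. The $N$ trajectories are independent, and $\tilde z_n^j-\tilde y_n^j$ is deterministic. From now on, averages, norms and $T$ refer to the finite population. By \eqref{T},
\[
\tilde z^j=T(\tilde z^{j-1})+b^j,\qquad b^j=2\big(\av{\tilde y^j}-\E\tilde y_n^j\big)-\big(\av{\tilde y^{j-1}}-\E\tilde y_n^{j-1}\big).
\]
With probability tending to one, the population is regular and, by Hoeffding's inequality, $|\av{\tilde y^j}-\E\tilde y_n^j|\le C\sqrt\ell$ for all $j\le k$. We work on this event.

Put $d^j=\tilde z^j-z^j$, so that $d^0=0$. By Lemmas~\ref{lem:reg} and~\ref{lem:eb} and Proposition~\ref{prop:rate}, both $\pi^j$ and $\tilde\pi^j$ lie within $C(1/j+\sqrt\ell)$ of $\pi^\infty$. Since $\sqrt\ell\le1/k$, we get
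\[
|\av{d^j}|\le\rho|\tilde\pi^j-\pi^j|+C\sqrt\ell\le C/j,\qquad 1\le j\le k.
\]
Nonexpansiveness gives $\|d^j-b^j\|\le\|d^{j-1}\|$. The vector $b^j$ is the same for all blocks, so
\[
\|d^j\|^2\le\|d^{j-1}\|^2+2b^j\cdot\av{d^j}\le\|d^{j-1}\|^2+C\sqrt\ell/j.
\]
Therefore
\begin{equation}\label{couple}
\|y^k-\tilde y^k\|^2\le\|d^{k-1}\|^2\le C\sqrt\ell\,\log N=o(1/k).
\end{equation}

Discard the blocks with $|\pi_n^k-\pi^\infty|>k^{-3/4}$. Their mass is $O(k^{-3/2})$, because $r_k^2\le Ck^{-3}$ and $|\pi^k-\pi^\infty|\le C/k$. Discard also the blocks whose third smallest reduced cost at $\pi^\infty$ is at most $Dk^{-3/4}$. By \eqref{triple}, their expected mass is $O(k^{-3/2})$. Every remaining block uses only its two cheapest columns at $\pi^\infty$ in the finite run, and by Lemma~\ref{lem:block} it does so in the limit run too. If these columns have $v=0$, then almost surely the block is fractional in neither run. Otherwise, its weights in the two runs differ by $|y_n^k-\tilde y_n^k|/|v|$.

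Let $\tilde F_k(\delta)$ count the sampled blocks that are $\delta$-fractional in the limit run. For each small fixed $\eta>0$, \eqref{couple} and Markov's inequality give, with errors understood in probability,
\[
\tilde F_k(\delta+\eta)-o(N/k)\le F_k(\delta)\le\tilde F_k(\delta-\eta)+o(N/k).
\]
The variables $\tilde F_k(\delta\pm\eta)$ are binomial with means $N\phi_k(\delta\pm\eta)\to\infty$, so their ratios to these means tend to one in probability. Apply Proposition~\ref{prop:limit} and let $\eta\to0$.
\end{proof}

\section{Conclusion}
Solving the Dantzig-Wolfe master problem by consensus changes the structure of the recovered solution. In place of at most $m$ fractional blocks, a fixed penalty leaves order $N/k$ of them after $k$ iterations. At any positive integrality tolerance, almost all of these mix exactly two columns, the smaller weight is asymptotically uniform, and their number is governed by $\tr H/\rho$. A consensus tolerance of order $1/N$ brings the count down to $O(\log N)$. Doubling the penalty reaches that count quadratically faster, with the same subproblems and messages.

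We have proved the exact asymptotics only for $\delta>0$ and $k\le\sqrt N/\log^2N$. For the count of all fractional blocks, and for $k$ up to $N/\log N$, we have determined the order of the expectation but not a limit. It also remains open whether the trace law persists when columns are generated during the run.

\end{document}
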